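# Asymptotic dynamics of Bush–Mosteller learning in 2×2 games: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bush–Mosteller learners shift probability towards an action when it pays more than they aspire to, and away from it when it pays less. Izquierdo, Izquierdo, Gotts and Polhill (2007) determined where this leads in 2×2 games when aspirations are fixed, differ from all payoffs, and lie either both below or both above the players' maximin values. If some outcome satisfies both players, the process converges almost surely to such an outcome; otherwise it is ergodic. Their proof rests on Norman's theory of distance diminishing models. This paper gives a short self-contained proof of the whole result. The key quantity is the probability that two copies of the process, driven by the same random numbers, play the same outcome. By Bernoulli's inequality, a fixed power of this probability grows in expectation at least logistically. Absorption and ergodicity then follow from a single estimate.

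*JEL classification:* C73

*Keywords:* Reinforcement learning; Bush and Mosteller; Learning in games; Coupling; Ergodicity

## 1. Introduction

A player who learns by reinforcement needs no model of her opponent. She compares each payoff with an aspiration level and adjusts the probability of the action that produced it. In the linear model of Bush and Mosteller (1955), henceforth the BM model, the learning rate does not decline with experience, so it is not obvious that play settles down in any sense.

Börgers and Sarin (1997) analyzed the model in games where every payoff is satisfactory. Macy and Flache (2002) allowed for dissatisfaction and simulated the model in social dilemmas. Izquierdo et al. (2007), henceforth IIGP, then treated 2×2 games in which aspirations differ from all payoffs and lie on the same side of the maximin value for both players. Their main theorem, stated as their Propositions 2 and 3, says that the process converges to a mutually satisfactory outcome if there is one, and is ergodic if there is none. That theorem is the subject of this paper. Their results on transient behavior and on the expected motion are not revisited.

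Earlier proofs of limit theorems of this kind mostly take one of three routes:

- *Operator theory.* Karlin (1953) and Norman (1968, 1972) study the transition operator of the process. Norman's theorems rest on the spectral theorem of Ionescu Tulcea and Marinescu (1950). IIGP take this route. They check Norman's hypotheses, apply two of his theorems through three accessibility arguments, and add an infinite product to show that each mutually satisfactory outcome can be selected.
- *Repeated attempts at coupling.* Two copies are brought close, shown to agree forever with positive probability, and restarted after each failure. The idea comes from the theory of chains with complete connections (Doeblin and Fortet, 1937; Harris, 1955; Kaijser, 1981), which Lamperti and Suppes (1959) applied to learning. Kapica and Ślęczka (2017) give a modern version.
- *Contraction of a modified distance.* Hairer et al. (2011) obtain convergence to a unique invariant measure by combining contraction for nearby states with a separate bound for distant ones.

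A particular difficulty of the BM model is that choice probabilities can vanish, so two states may have no possible outcome in common. This violates the uniform overlap assumed by Kapica and Ślęczka (2017, Proposition 3.1) and the positivity assumed by Oliveira and Souza (2026).

The proof given here uses the standard coupling by common random numbers. It is closest in spirit to the third route, from which it borrows the split into near and far pairs. Its new ingredient is an explicit function of two states that obeys a one-step inequality on the whole state space, boundary included (Lemma 1). The game enters through one short argument (Lemma 2), which merges and quantifies IIGP's three accessibility arguments. The two lemmas yield one estimate that covers both the absorbing and the ergodic case.

No spectral theory, equicontinuity, stopping times, infinite products or martingale convergence theorems are needed. Beyond basic properties of expectation, the only outside fact used is that every sequence of probability measures on a compact metric space has a weakly convergent subsequence.

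## 2. The BM model

Each player $i\in\{1,2\}$ has two actions, labeled 0 and 1. She has a payoff function $u_i$ on the set of outcomes $D=\{0,1\}^2$, a fixed aspiration level $A_i$, and a learning rate $l_i\in(0,1)$. Throughout the paper, as in IIGP's theorem,

$$u_i(d)\neq A_i\qquad\text{for every player } i \text{ and outcome } d. \tag{1}$$

Outcome $d$ *satisfies* player $i$ if $u_i(d)>A_i$, and *dissatisfies* her otherwise.

A *state* is a point $x\in[0,1]^2$, where $x_i$ is the probability that player $i$ chooses action 1. It is *completely mixed* if it lies in $(0,1)^2$. Outcomes are identified with the corners of the square, and distances are measured in the maximum norm $\|\cdot\|$.

In each time-step the players choose independently. After outcome $d$, player $i$ receives the stimulus

$$s_i(d)=\frac{u_i(d)-A_i}{\max_{k\in D}|u_i(k)-A_i|}.$$

She multiplies the probabilities of both her actions by $1-a_i(d)$, where $a_i(d)=l_i|s_i(d)|$. She gives the remaining mass $a_i(d)$ to the action just played if she is satisfied, and to the other action if she is not. Writing $t_i(d)\in\{0,1\}$ for the action that receives this mass, the update is

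$$x_i\longmapsto \bigl(1-a_i(d)\bigr)x_i+a_i(d)\,t_i(d). \tag{2}$$

The resulting Markov chain, started at $x$, is the *BM process* $P_n^x$. By (1), every $a_i(d)$ lies strictly between 0 and 1. We can therefore fix a constant $a\in(0,1/2]$ such that

$$a\le a_i(d)\le 1-a\qquad\text{for all } i \text{ and } d. \tag{3}$$

## 3. Attractors and safe actions

Let $M$ be the set of *mutually satisfactory* outcomes, those that satisfy both players. Viewed as states, these are the *self-reinforcing equilibria* (SREs) of Macy and Flache (2002) and IIGP. They are exactly the absorbing states. Indeed, by (2), a player's strategy is unchanged after a possible outcome if and only if she is satisfied and was already certain to choose the action she played.

Call an action *safe* if it satisfies its player whatever the opponent does. Player $i$'s *maximin* is $\max_{d_i}\min_{d_{-i}}u_i(d)$. She has a safe action if her aspiration is below her maximin, and none if it is above. The two cases studied by IIGP thus amount to one hypothesis:

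**(H)** Either both players have a safe action, or neither has.

In the first case $M$ is not empty, since a pair of safe actions is mutually satisfactory.

## 4. Asymptotic behavior

We run the process from all initial states at once. Let $U_{i,n}$, for $i=1,2$ and $n\ge0$, be independent and uniform on $(0,1)$. In every copy, player $i$ chooses action 1 at time $n$ if and only if $U_{i,n}$ is less than her current probability of that action. Each copy is then a BM process.

The following estimate says that any copy approaches any finite family of copies that includes the SREs. All proofs are in Appendix A.

**Proposition 1.** *Assume* (1) *and* (H), *and let* $\lambda=1-\frac14a^{7+12/a}$. *For every state $x$, every finite non-empty set of states $C\supseteq M$, and every $n\geq 0$,*

$$\mathrm E\,\min_{y\in C}\|P_n^x-P_n^y\|\le\lambda^{\lfloor n/2\rfloor}. \tag{4}$$

When there are SREs, taking $C=M$ gives absorption. When there are none, $C$ may be any single state, and this gives ergodicity.

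As in IIGP, who follow Norman (1968), *ergodic* means that the distribution of $P_n^x$ converges, uniformly in $x$, to a distribution $\mu$ that does not depend on $x$. Convergence is in the weak sense.[^1] Explicitly, for each Borel set $B$ and each $\varepsilon>0$ there is an $n_0$ such that

$$\mu(\operatorname{int}B)-\varepsilon\le\Pr\{P_n^x\in B\}\le\mu(\operatorname{cl}B)+\varepsilon\qquad\text{for all } x \text{ and all } n\ge n_0. \tag{5}$$

[^1]: Convergence in total variation to a common limit is impossible. The maps (2) are injective, so for a given $x$ and all but countably many $y$, the distributions of $P_n^x$ and $P_n^y$ have disjoint finite supports for every $n$.

The next two propositions are IIGP's theorem, with their original numbering.

**Proposition 2.** *Consider a 2×2 game in which* (1) *holds and each player's aspiration is below her maximin. From any initial state, the BM process converges almost surely to an SRE. From a completely mixed initial state, each SRE is the limit with positive probability.*

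**Proposition 3.** *Consider a 2×2 game in which* (1) *holds and each player's aspiration is above her maximin.*

(i) *If an SRE exists, both conclusions of Proposition 2 hold.*

(ii) *If no SRE exists, the BM process is ergodic and has no absorbing state.*

IIGP's corollary on social dilemmas also follows.

**Corollary to Proposition 3.** *In the Prisoner's Dilemma, Chicken and Stag Hunt, the BM process is ergodic under the assumptions of Proposition 3. An SRE exists exactly when mutual cooperation satisfies both players, and the process then converges to mutual cooperation almost surely.*

## 5. Extensions

The same argument shows what happens without (H) and with more players. Nothing in this section is needed for the results above.

Suppose that $N\ge2$ players, each with two actions, update by (2). Call a non-empty set of outcomes $T=T_1\times\dots\times T_N$ a *trap* if each player with $|T_i|=1$ is satisfied by every outcome in $T$. This is an analogue, for satisficing players, of the sets closed under rational behavior of Basu and Weibull (1991). The *face* of $T$ is the set of states that give $T$ probability 1. The process never leaves the face of a trap. The set of all outcomes is a trap, so minimal traps exist.

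**Proposition 4.** *Consider an $N$-player game with two actions per player in which* (1) *holds.*

(i) *From any initial state, almost surely there is a minimal trap such that the distance from the process to its face tends to zero. From a completely mixed initial state, each minimal trap is selected in this way with positive probability.*

(ii) *The process restricted to the face of a minimal trap is ergodic.*

In particular, (H) cannot simply be dropped from IIGP's theorem. Suppose that player 1 is always satisfied and that player 2 is satisfied exactly when $d_1=1$. Then $(1,0)$ and $(1,1)$ are SREs, but $\{0\}\times\{0,1\}$ is also a minimal trap. From a completely mixed state, the process therefore fails to converge to an SRE with positive probability.

## 6. Conclusions

IIGP's theorem comes down to two facts. Copies that play the same outcome move closer, which makes them more likely to agree again. Dissatisfied players try their other action, which under (H) restores a chance of agreement within two steps. Raising the probability of agreement to a suitable power turns these facts into a linear recursion. The resulting rate is explicit but crude, and should not be read as a realistic estimate of the time to convergence.

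## Appendix A. Proofs

**Notation.** For states $x$ and $y$, let

$$q(x,y)=\prod_i\bigl(1-|x_i-y_i|\bigr),\qquad w(x,y)=q(x,y)^m,\qquad m=2/a.$$

Player $i$ acts differently in the copies at $x$ and $y$ when her random number falls between $x_i$ and $y_i$. Hence $q(x,y)$ is the probability that the two copies play the same outcome. Note that

$$0\le w(x,y)\le q(x,y)\le1-\|x-y\|. \tag{A.1}$$

We use Bernoulli's inequality: for $r\in[0,1]$, we have $(1-r)^\theta\le1-\theta r$ if $0<\theta\le1$, and the reverse inequality if $\theta\ge1$.

**Lemma 1.** *For all states $x$ and $y$, writing $w=w(x,y)$,*

$$\mathrm E\,w(P_1^x,P_1^y)\ge w+\frac{w(1-w)}{m}.$$

**Proof.** With probability $q=q(x,y)$ the two copies play the same outcome. In that event, by (2) and (3), each gap $r_i=|x_i-y_i|$ shrinks to at most $(1-a)r_i$. Since $1-(1-a)r_i\ge(1-r_i)^{1-a}$, the new value of $q$ is then at least $q^{1-a}$. Discarding the complementary event and using $am=2$, we get

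$$\mathrm E\,w(P_1^x,P_1^y)\ge q\cdot q^{(1-a)m}=q^{m-1}=w+q^{m-1}(1-q).$$

Finally, $q^{m-1}\ge w$, and $1-q\ge(1-q^m)/m$ by Bernoulli's inequality. □

Lemma 1 gives no growth when $w=0$. The next lemma supplies it.

**Lemma 2.** *Assume* (H), *and let $c=a^{6+6m}$. For every state $x$ and every finite non-empty set of states $C\supseteq M$,*

$$\mathrm E\,\max_{y\in C}w(P_2^x,P_2^y)\ge c.$$

**Proof.** Call an action *available* at time $n$ if $P_n^x$ gives it probability at least $a^{n+1}$. Call an outcome available if both its actions are. Each player has an available action at time 0, since $a\le1/2$. By (2) and (3), an available action stays available, and a player who is dissatisfied after playing an available action has both actions available from the next step on.

We claim that, with probability at least $a^6$, the outcomes available at time 2 include either an element of $M$ or all of $D$.

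Take an outcome $d$ available at time 0. If $d\in M$, the claim holds. Otherwise $d$ dissatisfies someone, say player 1. With probability at least $a^2$ the outcome $d$ is played, and then both $(0,d_2)$ and $(1,d_2)$ are available at time 1. There are two cases:

- If $d_2$ is safe for player 2, then by (H) player 1 also has a safe action. One of these two outcomes is therefore in $M$.
- If $d_2$ is not safe, one of these two outcomes dissatisfies player 2. It is played at time 1 with conditional probability at least $a^4$, and then every outcome is available at time 2.

This proves the claim.

If some $e\in M$ is available at time 2, take $y=e$, so that $P_2^y=e$. If every outcome is available, then $P_2^x\in[a^3,1-a^3]^2$, and we take any $y\in C$. Either way, both factors of $q(P_2^x,P_2^y)$ are at least $a^3$. So the maximum in the statement is at least $a^{6m}$ with probability at least $a^6$. □

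**Proof of Proposition 1.** Let $W_n=\max_{y\in C}w(P_n^x,P_n^y)$, and let $\mathrm E_n$ denote expectation given the random numbers used before time $n$. Given those numbers, the copies start afresh from their current states, and the set $\{P_n^y:y\in C\}$ still contains $M$.

Lemma 1, applied to a maximizing $y$, gives $\mathrm E_nW_{n+1}\ge W_n+W_n(1-W_n)/m$. The same inequality one step later gives $\mathrm E_nW_{n+2}\ge\mathrm E_nW_{n+1}$. Lemma 2 gives $\mathrm E_nW_{n+2}\ge c$. Hence

$$\mathrm E_nW_{n+2}-W_n\ \ge\ \max\Bigl\{\frac{W_n(1-W_n)}{m},\ c-W_n\Bigr\}\ \ge\ \frac{c}{2m}(1-W_n).$$

The last step uses the first entry of the maximum if $W_n\ge c/2$, and the second otherwise.

Since $\lambda=1-c/(2m)$, this says that $\mathrm E_n(1-W_{n+2})\le\lambda(1-W_n)$. Iterating gives $\mathrm E(1-W_n)\le\lambda^{\lfloor n/2\rfloor}$, and (4) follows from (A.1). □

**Proof of Propositions 2 and 3(i).** In both cases (H) holds and $M\ne\emptyset$. Take $C=M$ in (4). The SREs are absorbing, so $\sum_n\operatorname{dist}(P_n^x,M)$ has finite expectation. Hence $\operatorname{dist}(P_n^x,M)\to0$ almost surely.

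One step moves the state by at most $1-a$, and distinct corners are at distance 1. Once the distance to $M$ stays below $a/2$, the nearest SRE therefore cannot change. So $P_n^x$ converges almost surely to an SRE.

Now fix $e\in M$. The continuous function $w(\cdot,e)$ equals 1 at $e$ and 0 at the other corners. By Lemma 1, $\mathrm E\,w(P_n^x,e)$ is non-decreasing in $n$. Bounded convergence gives

$$\Pr\{P_n^x\to e\}=\lim_{n\to\infty}\mathrm E\,w(P_n^x,e)\ge w(x,e),$$

which is positive when $x$ is completely mixed. □

**Proof of Proposition 3(ii).** Here (H) holds and $M=\emptyset$, so by Section 3 there is no absorbing state. Let $f$ be a real function on the square with Lipschitz constant $L$. Taking $C=\{y\}$ in (4) gives

$$\bigl|\mathrm Ef(P_n^x)-\mathrm Ef(P_n^y)\bigr|\le L\lambda^{\lfloor n/2\rfloor}\qquad\text{for all } x,y.$$

Fix a state $z$. For $k\ge n$, the Markov property expresses $\mathrm Ef(P_k^z)$ as an average of the values $\mathrm Ef(P_n^y)$, with $y$ distributed as $P^z_{k-n}$. So the bound also holds with $\mathrm Ef(P_k^z)$ in place of $\mathrm Ef(P_n^y)$.

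Choose a subsequence along which the distribution of $P_k^z$ converges weakly, and call the limit $\mu$. Letting $k\to\infty$ along it, we obtain

$$\Bigl|\mathrm Ef(P_n^x)-\int f\,d\mu\Bigr|\le L\lambda^{\lfloor n/2\rfloor}\qquad\text{for all } x \text{ and } n. \tag{A.2}$$

This is uniform weak convergence. To put it in the form (5), let $B\neq\emptyset$ and $f=\max\{0,1-L\operatorname{dist}(\cdot,B)\}\ge\mathbf 1_B$. For large $L$ we have $\int f\,d\mu\le\mu(\operatorname{cl}B)+\varepsilon/2$, and (A.2) then gives the upper bound in (5). The lower bound is the upper bound for the complement of $B$. □

This completes the proof of IIGP's theorem.

**Proof of the Corollary.** In each of the three games, a player's maximin is the larger of her two payoffs against a defector. Any outcome with a defector therefore dissatisfies the defector's opponent, so $M$ is empty or consists of mutual cooperation alone. In the first case, apply Proposition 3(ii). In the second, Proposition 3(i) gives almost sure convergence. Also, (4) with $C=M$ gives (A.2), and hence (5), with $\mu$ the point mass at mutual cooperation. □

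**Proof of Proposition 4.** A non-empty intersection of traps $T$ and $T'$ is a trap, because $T_i\cap T_i'$ can be a singleton only if $T_i$ or $T_i'$ is one. Distinct minimal traps are thus disjoint, so they confine some player to opposite actions. Two states taken from their respective faces are at distance 1 and have $w=0$.

Lemma 1 and its proof are unchanged when $q$ has $N$ factors. To replace Lemma 2, define availability as before. At any time $n<N$, the available outcomes form a non-empty product set. If this set is not a trap, one of its outcomes dissatisfies a player who has only one available action. That outcome is played with conditional probability at least $a^{N^2}$, and the player then has two available actions.

At most $N$ such enlargements are possible. So, with probability at least $a^{N^3}$, the outcomes available at time $N$ include a trap, and hence a minimal trap $T$. In that event $q(P_N^x,z)\ge a^{N(N+1)}$ for every $z$ in the face of $T$.

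Since faces of traps are invariant, Lemma 2 holds with $N$ steps in place of two, and with $c=a^{N^3+mN(N+1)}$, in each of the following situations:

(a) $x$ is arbitrary, and $C$ consists of one state $y_T$ from the face of each minimal trap $T$.

(b) $C=\{y\}$, and $x$ and $y$ lie in the face of the same minimal trap. Here all available outcomes belong to that trap, so it is the trap found above.

Both situations persist as the copies evolve. The proof of Proposition 1 therefore gives (4) in both, with right-hand side $(1-c/(2m))^{\lfloor n/N\rfloor}$.

In situation (a), the proof of Proposition 2 shows that the process almost surely approaches the union of the faces of minimal traps, and that the nearest face is eventually constant. When a trap other than $T$ is selected, $w(P_n^x,P_n^{y_T})\to0$. So by Lemma 1 the probability of selecting $T$ is at least

$$\lim_{n\to\infty}\mathrm E\,w(P_n^x,P_n^{y_T})\ge w(x,y_T),$$

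which is positive for completely mixed $x$. This proves (i). In situation (b), the derivation of (A.2) and (5) applies on the face and proves (ii). □

## References

Basu, K., Weibull, J.W., 1991. Strategy subsets closed under rational behavior. Econ. Letters 36, 141–146.

Börgers, T., Sarin, R., 1997. Learning through reinforcement and replicator dynamics. J. Econ. Theory 77, 1–14.

Bush, R., Mosteller, F., 1955. Stochastic Models for Learning. Wiley, New York.

Doeblin, W., Fortet, R., 1937. Sur des chaînes à liaisons complètes. Bull. Soc. Math. France 65, 132–148.

Hairer, M., Mattingly, J.C., Scheutzow, M., 2011. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. Probab. Theory Related Fields 149, 223–259.

Harris, T.E., 1955. On chains of infinite order. Pacific J. Math. 5, 707–724.

Ionescu Tulcea, C.T., Marinescu, G., 1950. Théorie ergodique pour des classes d'opérations non complètement continues. Ann. Math. 52, 140–147.

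Izquierdo, L.R., Izquierdo, S.S., Gotts, N.M., Polhill, J.G., 2007. Transient and asymptotic dynamics of reinforcement learning in games. Games Econ. Behav. 61, 259–276.

Kaijser, T., 1981. On a new contraction condition for random systems with complete connections. Rev. Roumaine Math. Pures Appl. 26, 1075–1117.

Kapica, R., Ślęczka, M., 2017. Random iteration with place dependent probabilities. arXiv:1107.0707v3.

Karlin, S., 1953. Some random walks arising in learning models I. Pacific J. Math. 3, 725–756.

Lamperti, J., Suppes, P., 1959. Chains of infinite order and their application to learning theory. Pacific J. Math. 9, 739–754.

Macy, M.W., Flache, A., 2002. Learning dynamics in social dilemmas. Proc. Natl. Acad. Sci. USA 99, 7229–7236.

Norman, M.F., 1968. Some convergence theorems for stochastic learning models with distance diminishing operators. J. Math. Psychol. 5, 61–101.

Norman, M.F., 1972. Markov Processes and Learning Models. Academic Press, New York.

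Oliveira, E.R., Souza, R.R., 2026. Elton's ergodic theorem for iterated function systems with place-dependent measures. arXiv:2612.15278.
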